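# On the Single-Valuedness of Monotone Operators in Weak Asplund Spaces with a Fundamental Biorthogonal System

Claude

*Autonomous unpublished manuscript*

The diagonal subdifferential of a continuous concave-convex bifunction which vanishes on the diagonal is maximal monotone, but in general it is not a subdifferential. We ask whether it is generically single-valued whenever all subdifferentials are, i.e. whenever the space is weak Asplund. We prove that this is so, indeed for every monotone operator, in Banach spaces with a fundamental biorthogonal system. In these spaces the weak Asplund property is equivalent to a topological property of the dual ball, and it passes to closed subspaces and finite powers. For an arbitrary Banach space $X$, we prove that $X^*$ is in Stegall's class if and only if the product of $X$ with every Hilbert space is weak Asplund. Together with an example of Kalenda, this shows that it is consistent, relative to a measurable cardinal, that a product of two weak Asplund spaces fails to be weak Asplund.

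*Keywords:* Monotone operator, diagonal subdifferential, weak Asplund space, Stegall's class, equilibrium problem

*2020 Mathematics Subject Classification:* 47H05, 46G05, 46B26, 54C60

## 1. Introduction

Throughout, $X$ is a real Banach space, $\operatorname{dens}X$ is its density character, and $B^*$ is the closed unit ball of $X^*$ with the weak\* topology. We consider bifunctions $f:X\times X\to\mathbb R$ with the following properties.

A1) $f$ is concave in the first variable and convex in the second.

A2) $f$ vanishes on the diagonal of $X\times X$.

A3) $f$ is continuous.

The *diagonal subdifferential* operators of $f$ are

$$R_f(x)=\partial_1(-f)(x,x),\qquad S_f(x)=\partial_2f(x,x). \tag{1}$$

Iusem [6] proved that they coincide and are maximal monotone when $X$ is reflexive, and conjectured that reflexivity is not needed. This was confirmed in [7] and [1].

Each value $S_f(x)$ is the subdifferential at $x$ of a convex function. As stressed in [6], this function depends on $x$, so that theorems about subdifferentials do not automatically apply to $S_f$. We study a basic instance of this difficulty. Call $T:X\to\mathcal P(X^*)$ *generically single-valued* if the set of points at which it has more than one value is meager. The space $X$ is *weak Asplund* if every continuous convex function on an open convex subset of $X$ is Gâteaux differentiable on a residual subset of its domain, i.e. if its subdifferential is generically single-valued. Our question is the following.

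*If $X$ is weak Asplund, is $S_f$, and more generally every monotone operator on $X$, generically single-valued?*

The question also matters for equilibrium problems. Given $C\subset X^*$ and $F:C\times C\to\mathbb R$, the problem $\mathrm{EP}(F,C)$ asks for $p\in C$ with $F(p,q)\ge0$ for all $q\in C$. Suppose that $F$ is *monotone*, i.e. $F(p,q)+F(q,p)\le0$, and perturb it by $b\in X$:

$$F_b(p,q)=F(p,q)+\langle p-q,b\rangle. \tag{2}$$

The solution set of $\mathrm{EP}(F_b,C)$ is a monotone operator of $b$. Thus we are asking whether generic uniqueness in convex optimization implies generic uniqueness in monotone equilibrium problems.

Monotone operators are known to be generically single-valued in the following cases:

- $X$ is separable (Zarantonello [23]; see [22], [21] for finer descriptions of the exceptional set).
- $X$ is an Asplund space (Kenderov [10]).
- $X$ has an equivalent Gâteaux smooth norm (Preiss, Phelps and Namioka [17]).
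- More generally, $(X^*,w^*)$ belongs to Stegall's class [19], whose definition is recalled in Section 4.

Each of these results derives both the weak Asplund property and the statement on monotone operators from a stronger hypothesis. Even the last hypothesis is not necessary: under set-theoretic assumptions, Kalenda [8] constructed a weak Asplund space which fails it. To our knowledge the question above has remained open, as have the questions whether closed subspaces and products of weak Asplund spaces are weak Asplund. See [12], [16] and [3] for this circle of problems.

We answer the question under the following assumption, which involves no differentiability.

B) $X$ is nonseparable, and there is a family $\{e^*_\gamma\}_{\gamma\in\Gamma}$ of nonzero elements of $X^*$, with $|\Gamma|=\operatorname{dens}X$, such that the vectors $x$ for which
$$\operatorname{supp}x=\{\gamma\in\Gamma:\langle e_\gamma^*,x\rangle\ne0\}$$
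is finite form a dense subset of $X$.

A nonseparable space satisfies B) if it, or a quotient of the same density, has a *fundamental biorthogonal system*, i.e. a biorthogonal system whose vectors span a dense subspace. This covers all nonseparable spaces with a Markushevich basis (see [4]), many of which are not weak Asplund. By a theorem of Todorcevic [20], under Martin's Maximum it covers all spaces of density $\aleph_1$.

In Section 2 we prove, under B), a representation theorem. For a maximal monotone $T$ which is bounded on a nonempty open subset $U$ of its domain, it gives a Lipschitz convex function $\varphi$ such that

$$\partial\varphi(x)=c(x)+T(\zeta(x)) \tag{3}$$

on a dense $G_\delta$ subset of $X$. Here $c$ is single-valued and as small as we wish, and $\zeta$ is a continuous map into $U$ which sends nonempty relatively open sets to somewhere dense sets. In Section 3 we deduce our main result, Theorem 3.4. It states that under B) the weak Asplund property is equivalent to the generic single-valuedness of all monotone operators, and also to a topological property of $B^*$. Section 4 deals with subspaces and products. It includes a characterization of Stegall's class which does not require B).

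We describe next the idea behind (3). The function $\varphi$ is a supremum of affine functions whose slopes are slightly tilted values of $T$, and $\zeta(x)$ records where the supremum is attained. We must be able to move $\zeta(x)$ into any prescribed dense open set by a small change of $x$. The obstacle is that the tilts are much smaller than the values of $T$, so that the effect of the change on the values of $T$ may outweigh its effect on the tilts. Proposition 2.3 removes this obstacle. It provides open sets in which every open subset is almost optimal for many coordinate directions.

We close with two attributions. The transfer of Baire category through a solution map goes back to the study of the supremum norm by Čoban, Kenderov and Revalski [2]. Families of functionals in which each member exceeds the others by a uniform margin at a marked point occur in Lindenstrauss' property $\beta$; see Partington [15].

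## 2. Monotone operators as reparametrized subdifferentials

Let $Z$ be a topological space and let $\Phi:Z\to\mathcal P(B^*)$ have nonempty values. For a nonempty open $U\subset Z$ and $x\in X$ we write

$$\sigma_U(x)=\sup_{p\in\Phi(U)}\langle p,x\rangle,\qquad \iota_U(x)=\inf_{p\in\Phi(U)}\langle p,x\rangle .$$

The map $\Phi$ is *hyperplane minimal* (cf. [13]) if for all such $U$ and $x$, and all $\delta>0$, there is a nonempty open $W\subset U$ with

$$\iota_W(x)\ge\sigma_U(x)-\delta. \tag{4}$$

In particular $\sigma_W(x)-\iota_W(x)\le\delta$.

A *usco* is an upper semicontinuous map with nonempty compact values. It is *minimal* if its graph contains the graph of no other usco. We use the following standard facts about maps into compact Hausdorff spaces (see Chapter 3 of [3]).

- A map with nonempty values is a usco if and only if its graph is closed.
- Every usco contains a minimal one.
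- A usco $\Phi$ is minimal if and only if, whenever $U$ is open and an open set $O$ meets $\Phi(U)$, there is a nonempty open $W\subset U$ with $\Phi(W)\subset O$.

By the last fact, minimal uscos into $B^*$ are hyperplane minimal, and the composition of a minimal usco with a continuous map is a minimal usco.

The next proposition is well known. We include its short proof.

**Proposition 2.1.** *Let $T:X\to\mathcal P(X^*)$ be maximal monotone, and let $U_n$ be the interior of $F_n=\{x:T(x)\cap nB^*\neq\emptyset\}$, $n\ge1$. Then the sets $U_n$ cover the domain of $T$ up to a meager set, and the restriction of $T/n$ to $U_n$ is a hyperplane minimal usco into $B^*$.*

**Proof.** By maximality, the part of the graph of $T$ lying in $X\times nB^*$ is norm$\times$weak\* closed. Hence $F_n$ is closed, and $F_n\setminus U_n$ is nowhere dense.

Take $x\in U_n$, $p\in T(x)$ and $h\in X$. For small $\tau>0$ there is $q\in T(x+\tau h)\cap nB^*$, so that $\langle p,h\rangle\le\langle q,h\rangle\le n\|h\|$. Thus $T(U_n)\subset nB^*$, and $T/n$ is a usco on $U_n$.

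For $y\in U_n$ and $q\in T(y)$, monotonicity gives

$$\tau\langle q-p,h\rangle\ge-2n\|y-x-\tau h\|.$$

Hence, given $\delta>0$, we have $\langle q,h\rangle\ge\langle p,h\rangle-\delta$ for all $y$ near $x+\tau h$. Since $\tau$ can be taken arbitrarily small, hyperplane minimality follows. □

In the rest of this section we assume B), and we put $\kappa=\operatorname{dens}X$.

**Proposition 2.2.** *The family in* B) *can be chosen so that $\|e_\gamma^*\|=1$ and there are vectors $e_\gamma$ with $\|e_\gamma\|\le2$, $\operatorname{supp}e_\gamma=\{\gamma\}$ and $\langle e_\gamma^*,e_\gamma\rangle=1$.*

**Proof.** Normalize the functionals. The finitely supported vectors form a dense subspace, so we can choose among them $e_\gamma$ with $\|e_\gamma\|\le2$ and $\langle e^*_\gamma,e_\gamma\rangle=1$.

We use the following case of the free set theorem [5]. If $\Gamma$ is uncountable and each $\gamma\in\Gamma$ is assigned a finite set $E_\gamma\subset\Gamma\setminus\{\gamma\}$, then there is $\Gamma'\subset\Gamma$ with $|\Gamma'|=|\Gamma|$ and $E_\gamma\cap\Gamma'=\emptyset$ for all $\gamma\in\Gamma'$. Apply this to $E_\gamma=\operatorname{supp}e_\gamma\setminus\{\gamma\}$, and replace $\Gamma$ by $\Gamma'$. □

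We fix such a system. We also fix a dense $\mathbb Q$-linear subspace $D\subset X$ of cardinality $\kappa$, consisting of finitely supported vectors and containing every $e_\gamma$. For $x\in D$ let

$$\nu(x)=\max\{\|x\|,\,|\operatorname{supp}x|\}.$$

Let $Z$ be a nonempty complete metric space with a base $\mathcal B$ of at most $\kappa$ nonempty open sets, and let $\Phi:Z\to\mathcal P(B^*)$ be hyperplane minimal. For a nonempty open $U\subset Z$ define

$$m(U)=\inf_{A\subset\Gamma,\ |A|<\kappa}\ \ \sup_{\gamma\in\Gamma\setminus A}\sigma_U(e_\gamma)\ \in[-2,2]. \tag{5}$$

We say that $U$ is *$\eta$-stable* if $m(W)>m(U)-\eta$ for every nonempty open $W\subset U$.

**Proposition 2.3.** *For every $\eta>0$, each nonempty open $U\subset Z$ contains an $\eta$-stable set.*

**Proof.** Let $\alpha$ be the infimum of $m$ over the nonempty open subsets of $U$. Any such subset $U'$ with $m(U')<\alpha+\eta$ is $\eta$-stable. □

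We fix now the constants of the construction. Starting from a rational $\mu_0\in(0,1]$, define for $k\ge0$

$$\theta_k=\frac{\mu_k}{2\cdot9^k},\qquad r_k=\frac{\theta_k}{8},\qquad \varepsilon_k=\frac{\mu_k}{16\cdot4^k},$$

$$\lambda_k=\frac{\varepsilon_k}{27^{k+1}},\qquad \eta_k=\frac{\lambda_kr_k}{6},\qquad \mu_{k+1}=\frac{\lambda_kr_k^2}{2}.$$

All these numbers are rational, and $\mu_k$ decreases to $0$. Moreover

$$3r_k\eta_k=\mu_{k+1},\qquad \delta_k:=\sum_{i\ge k}\varepsilon_i\le\frac{\mu_k}{12\cdot4^k}. \tag{6}$$

We will construct a tree with levels $N_0,N_1,\dots$. Each node $s$ will carry a nonempty open set $P_s\subset Z$, a point $x_s\in D$ and a continuous affine function $a_s:X\to\mathbb R$. Its *upper* and *lower values* are the functions

$$u_s=\sigma_{P_s}+a_s,\qquad l_s=\iota_{P_s}+a_s .$$

**Proposition 2.4.** *There is such a tree, with a single root and with $|N_k|\le\kappa$, in which every node has a child and the following hold for all $k\ge0$.*

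i) *For $s\in N_k$, the set $P_s$ is $\eta_k$-stable, $\operatorname{diam}P_s\le2^{-k}$, and $\nu(x_s)\le3^k$.*

ii) *At the root, $a_s=0$. If $t$ is a child of $s\in N_k$, then $\overline{P_t}\subset P_s$ and $|a_t(y)-a_s(y)|\le\varepsilon_k(1+\|y\|)$ for all $y\in X$.*

iii) *For $s\in N_k$ we have $u_s(x_s)-l_s(x_s)\le2^{-k}$, and*
$$l_s(x_s)\ge u_{s'}(x_s)+\mu_k\qquad\forall s'\in N_k\setminus\{s\}. \tag{7}$$

iv) *For each $y\in D$ with $\nu(y)\le3^k$ there is a nonempty open $Q\subset Z$ such that every nonempty open subset of $Q$ contains $P_t$ for some $t\in N_{k+1}$ with $\|x_t-y\|\le3^{1-k}$.*

**Proof.** At the root take $x_s=0$, $a_s=0$, and an $\eta_0$-stable set $P_s$ of diameter at most $1$.

Assume that the levels up to $N_k$ have been constructed. By *ii*) and (6), the linear part of each $a_s$ has norm at most $1$, so that $u_s$ and $l_s$ are 2-Lipschitz. For each $s\in N_k$, use (5) to choose $A_s\subset\Gamma$ with $|A_s|<\kappa$ and

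$$\sigma_{P_s}(e_\gamma)\le m(P_s)+\eta_k\qquad\forall\gamma\notin A_s. \tag{8}$$

*The new nodes.* Call a pair $(s,x)\in N_k\times D$ *admissible* if $\nu(x)\le2\cdot3^k$ and

$$u_s(x)\ge u_{s'}(x)+\theta_k\qquad\forall s'\in N_k\setminus\{s\}. \tag{9}$$

Let $N_{k+1}$ be the set of triples $t=(s,x,W)$ such that $(s,x)$ is admissible, $W\in\mathcal B$, $W\subset P_s$ and

$$\iota_W(x)\ge\sigma_{P_s}(x)-r_k\eta_k. \tag{10}$$

The parent of $t$ is $s$. By (4), each admissible pair occurs in some triple. By (7), the pair $(s,x_s)$ is admissible, so every $s$ has a child. Since $|N_{k+1}|\le\kappa$, we can well order $N_{k+1}$ so that each element has fewer than $\kappa$ predecessors.

We define the data of $t=(s,x,W)$ by recursion along this order. The union of $A_s$, $\operatorname{supp}x$, and the supports of the points $x_{t'}$ with $t'$ preceding $t$, has cardinality less than $\kappa$. Since $P_s$ is $\eta_k$-stable, $m(W)>m(P_s)-\eta_k$. Hence there is an index $\gamma_t$ outside that union with

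$$\sigma_W(e_{\gamma_t})>m(P_s)-\eta_k .$$

Put $x_t=x+r_ke_{\gamma_t}$. Then $x_t\in D$ and $\nu(x_t)\le2\cdot3^k+1\le3^{k+1}$.

Applying (4) twice, we find a nonempty open $W'\subset W$ with

$$\iota_{W'}(e_{\gamma_t})\ge m(P_s)-\eta_k,\qquad \sigma_{W'}(x_t)-\iota_{W'}(x_t)\le2^{-k-1}. \tag{11}$$

By Proposition 2.3, choose an $\eta_{k+1}$-stable set $P_t$ of diameter at most $2^{-k-1}$ with $\overline{P_t}\subset W'$. Finally put $a_t=a_s+d_t$, where

$$d_t(y)=\lambda_k\sum_{\gamma\in\Gamma}\Big(2\langle e^*_\gamma,x_t\rangle\langle e^*_\gamma,y\rangle-\langle e^*_\gamma,x_t\rangle^2\Big).$$

With $n=3^{k+1}$, this sum has at most $n$ nonzero terms and $\|x_t\|\le n$. Therefore

$$|d_t(y)|\le\lambda_k(2n^2\|y\|+n^3)\le\varepsilon_k(1+\|y\|).$$

This establishes *i*), *ii*) and the first part of *iii*) for the new nodes.

*Proof of* (7) *at level $k+1$.* Let $t=(s,x,W)$, and let $t'\neq t$ be a node of $N_{k+1}$ with parent $s'$, possibly $s'=s$. Using (10) and (11), then (8), and then (6) and the sublinearity of $\sigma_{P_s}$, we get

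$$\begin{aligned}\iota_{P_t}(x_t)&\ge\sigma_{P_s}(x)-r_k\eta_k+r_k\big(m(P_s)-\eta_k\big)\\&\ge\sigma_{P_s}(x)+r_k\sigma_{P_s}(e_{\gamma_t})-3r_k\eta_k\ \ge\ \sigma_{P_s}(x_t)-\mu_{k+1}.\end{aligned}$$

Hence

$$l_t(x_t)\ge u_s(x_t)+d_t(x_t)-\mu_{k+1}. \tag{12}$$

The function $u_s-u_{s'}$ is 4-Lipschitz, and $4\|x_t-x\|\le8r_k=\theta_k$. So (9) gives

$$u_{s'}(x_t)\le u_s(x_t), \tag{13}$$

which is trivial if $s'=s$.

At the index chosen for the later of $t$ and $t'$, one of the points $x_t,x_{t'}$ has coordinate $r_k$ and the other has coordinate $0$. Therefore

$$d_t(x_t)-d_{t'}(x_t)=\lambda_k\sum_{\gamma\in\Gamma}\langle e^*_\gamma,x_t-x_{t'}\rangle^2\ge\lambda_kr_k^2=2\mu_{k+1}. \tag{14}$$

Since $P_{t'}\subset P_{s'}$, it follows from (13), (14) and (12) that

$$u_{t'}(x_t)\le u_{s'}(x_t)+d_{t'}(x_t)\le u_s(x_t)+d_t(x_t)-2\mu_{k+1}\le l_t(x_t)-\mu_{k+1}.$$

*Proof of iv).* Take $y\in D$ with $\nu(y)\le3^k$. The numbers $u_{s'}(y)$, $s'\in N_k$, are bounded, so we can choose $s\in N_k$ with $u_s(y)\ge u_{s'}(y)-\theta_k$ for all $s'\in N_k$. Put

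$$\tau=9^{-k},\qquad x=(1-\tau)y+\tau x_s .$$

Then $x\in D$, $\nu(x)\le2\cdot3^k$ and $\|x-y\|\le2\cdot3^{-k}$. By the definition of the upper and lower values,

$$u_s(x)\ge(1-\tau)u_s(y)+\tau l_s(x_s),\qquad u_{s'}(x)\le(1-\tau)u_{s'}(y)+\tau u_{s'}(x_s).$$

In view of (7), for $s'\ne s$ we obtain $u_s(x)-u_{s'}(x)\ge\tau\mu_k-\theta_k=\theta_k$. Thus $(s,x)$ is admissible.

By (4), choose a nonempty open $Q\subset P_s$ with $\iota_Q(x)\ge\sigma_{P_s}(x)-r_k\eta_k$. Every $W\in\mathcal B$ contained in $Q$ gives a node $t=(s,x,W)$ with $P_t\subset W$ and $\|x_t-y\|\le2\cdot3^{-k}+2r_k\le3^{1-k}$. □

We can now prove the representation theorem.

**Theorem 2.5.** *Assume* B). *Let $Z$ be a nonempty complete metric space of weight at most $\operatorname{dens}X$, let $\Phi:Z\to\mathcal P(B^*)$ be hyperplane minimal, and let $\varepsilon>0$. Then there exist a 2-Lipschitz convex function $\varphi:X\to\mathbb R$, a dense $G_\delta$ set $G\subset X$, a continuous map $\zeta:G\to Z$, and a norm continuous map $c:G\to X^*$ with $\|c(x)\|\le\varepsilon$, such that*

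i) *$\zeta(G\cap V)$ is somewhere dense in $Z$ for every nonempty open $V\subset X$,*

ii) *$c(x)+\Phi(\zeta(x))\subset\partial\varphi(x)$ for all $x\in G$,*

iii) *if $\Phi$ is a usco, then $\partial\varphi(x)=c(x)+\overline{\operatorname{conv}}^{\,w^*}\Phi(\zeta(x))$ for all $x\in G$.*

**Proof.** Take the tree of Proposition 2.4, with $\mu_0\le\varepsilon$. Every node lies on an infinite branch. Along a branch $\beta=(s_k)$, the sets $P_{s_k}$ have exactly one common point $z_\beta$, by completeness. The functions $a_{s_k}$ converge to a continuous affine function $a_\beta$, and

$$|a_\beta(y)-a_{s_k}(y)|\le\delta_k(1+\|y\|)\qquad\forall y\in X. \tag{15}$$

In particular, the linear part $c_\beta$ of $a_\beta$ has norm at most $\delta_0\le\min\{1,\varepsilon\}$. Define

$$\varphi(y)=\sup\{\langle p,y\rangle+a_\beta(y):\ \beta\text{ a branch},\ p\in\Phi(z_\beta)\}. \tag{16}$$

This function is finite, convex and 2-Lipschitz.

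For $s\in N_k$, let $V_s$ be the open ball with center $x_s$ and radius $\mu_k/16$. By Proposition 2.4 *iii*), for $y\in V_s$ and $s'\in N_k\setminus\{s\}$,

$$l_s(y)\ge u_{s'}(y)+\tfrac34\mu_k,\qquad u_s(y)-l_s(y)\le2^{-k}+\tfrac14\mu_k. \tag{17}$$

For such $y$ we have $\|y\|\le3^k+1$, so the right hand side of (15) is at most $\mu_k/4$, by (6). Hence, for any branch $\beta$ through any node $s'\in N_k$, and any $p\in\Phi(z_\beta)$,

$$l_{s'}(y)-\tfrac14\mu_k\le\langle p,y\rangle+a_\beta(y)\le u_{s'}(y)+\tfrac14\mu_k. \tag{18}$$

We draw two conclusions from (17) and (18), valid for all $y\in V_s$.

a) In (16), every term coming from a branch through $s$ exceeds, by at least $\mu_k/4$, every term coming from a branch which avoids $s$.

b) Every term coming from a branch through $s$ is at least $\varphi(y)-2^{-k}-\mu_k$.

If $V_s\cap V_t\neq\emptyset$, then $s$ and $t$ are comparable in the tree. Otherwise a branch through $s$ would avoid $t$ and vice versa, and by a) each of two terms would strictly exceed the other.

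Define

$$G=\bigcap_{j\ge0}\ \bigcup_{k\ge j}\ \bigcup_{s\in N_k}V_s .$$

By Proposition 2.4 *iv*) and the density of $D$, the points $x_s$ of level at least $j$ are dense in $X$, for each $j$. So $G$ is a dense $G_\delta$ set.

For $x\in G$, the nodes $s$ with $x\in V_s$ form an infinite chain, which determines a branch $\beta(x)$. Put $\zeta(x)=z_{\beta(x)}$ and $c(x)=c_{\beta(x)}$. If $s\in N_k$ and $x,y\in G\cap V_s$, then both $\beta(x)$ and $\beta(y)$ pass through $s$. Hence $\zeta(x),\zeta(y)\in P_s$ and $\|c(x)-c(y)\|\le2\delta_k$. This shows that $\zeta$ and $c$ are continuous.

*i*) Take $y\in D\cap V$. Choose $k$ so large that $\nu(y)\le3^k$ and the closed ball with center $y$ and radius $3^{1-k}$ lies in $V$. Let $Q$ be given by Proposition 2.4 *iv*). Each nonempty open $W\subset Q$ contains a set $P_t$ with $x_t\in V$. The set $G\cap V\cap V_t$ is nonempty, and $\zeta$ maps it into $P_t\subset W$. Thus $Q\subset\overline{\zeta(G\cap V)}$.

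*ii*) Let $x\in G$ and $p\in\Phi(\zeta(x))$. The affine function $\langle p,\cdot\rangle+a_{\beta(x)}$ is a minorant of $\varphi$. Since b) applies at $x$ for infinitely many $k$, this function equals $\varphi$ at $x$. Hence its slope $p+c(x)$ belongs to $\partial\varphi(x)$.

*iii*) Let $x\in G$, $q\in\partial\varphi(x)$ and $h\in X$, and take $s\in N_k$ with $x\in V_s$. By a), on $V_s$ the supremum in (16) can be restricted to the branches through $s$. So for small $\tau>0$,

$$\langle q,h\rangle\le\frac{\varphi(x+\tau h)-\varphi(x)}{\tau}\le\sigma_{P_s}(h)+\langle c(x),h\rangle+2\delta_k\|h\| .$$

Let $k\to\infty$ along such nodes. By upper semicontinuity, $\sigma_{P_s}(h)$ tends to the supremum of $\langle\cdot,h\rangle$ over $\Phi(\zeta(x))$. By weak\* separation, $q-c(x)$ belongs to the weak\* closed convex hull of $\Phi(\zeta(x))$. The opposite inclusion follows from *ii*). □

**Corollary 2.6.** *Assume* B). *Let $T$ be maximal monotone and bounded on a nonempty open subset $U$ of its domain, and let $\varepsilon>0$. Then there exist a Lipschitz convex function $\varphi$, and $G,\zeta,c$ as in Theorem* 2.5 *with $Z=U$, such that item i) of that theorem holds and* (3) *is satisfied for all $x\in G$.*

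**Proof.** The set $U$ is completely metrizable, and it lies in one of the sets $U_n$ of Proposition 2.1. The values of $T$ are convex and weak\* closed. Apply Theorem 2.5 to $T/n$ and $\varepsilon/n$, and multiply $\varphi$ and $c$ by $n$. □

## 3. Generic single-valuedness of the diagonal subdifferential operators

For an infinite cardinal $\kappa$, we consider the following property of a Banach space $X$. It depends only on the topology of $B^*$.

S($\kappa$)) Every minimal usco from a complete metric space of weight at most $\kappa$ into $B^*$ is single-valued on a residual set.

We will write it as $\mathrm S(\kappa)$. Three preliminary results are needed, none of which uses B). The first two are known: see [6], [7], [1] for the first one, and [19], [3] for the argument of the second.

**Proposition 3.1.** *If $f$ satisfies* A1), A2) *and* A3), *then $R_f=S_f$, and this operator is monotone.*

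**Proof.** Take $v\in S_f(x)$ and $y\in X$, and put $x_\tau=x+\tau(y-x)$ for $0<\tau<1$. Then

$$0=f(x_\tau,x_\tau)\ge(1-\tau)f(x,x_\tau)+\tau f(y,x_\tau)\ge\tau\big[(1-\tau)\langle v,y-x\rangle+f(y,x_\tau)\big].$$

Dividing by $\tau$ and letting $\tau\to0$, we get $\langle v,y-x\rangle\le-f(y,x)$, i.e. $v\in R_f(x)$. The same argument, applied to $(x,y)\mapsto-f(y,x)$, gives the opposite inclusion. Finally, if $w\in S_f(y)$, then $\langle w,x-y\rangle\le f(y,x)\le\langle v,x-y\rangle$, which proves monotonicity. □

**Proposition 3.2.** *If $X$ has $\mathrm S(\kappa)$ and $\operatorname{dens}X\le\kappa$, then every monotone operator on $X$ is generically single-valued. In particular, $X$ is weak Asplund.*

**Proof.** We may assume that the operator $T$ is maximal. By Proposition 2.1 it suffices to work on each $U_n$, which is completely metrizable and has weight at most $\kappa$. There $T/n$ contains a minimal usco $\Phi$, which is single-valued on a residual set.

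Suppose that $\Phi(x)=\{q\}$ and $p\in T(x)$. For $h\in X$ and small $\tau>0$, choose $q_\tau\in\Phi(x+\tau h)$. Then $\langle p,h\rangle\le n\langle q_\tau,h\rangle$, and the right hand side tends to $n\langle q,h\rangle$ as $\tau\to0$. Since $h$ is arbitrary, $p=nq$. □

**Proposition 3.3.** *Let $H$ be a nonempty complete metric space, $Z$ a metric space, and $\zeta:H\to Z$ a continuous map under which every nonempty open set has a somewhere dense image. Then $\zeta(H)$ contains a residual subset of some nonempty open subset of $Z$.*

**Proof.** Let $Q_0$ be the interior of $\overline{\zeta(H)}$, and put $\mathcal V_0=\{(H,Q_0)\}$. Given $\mathcal V_{n-1}$, consider the pairs $(V,Q)$ of nonempty open sets $V\subset H$, $Q\subset Z$ such that

- $Q\subset\overline{\zeta(V)}$,
- $V$ and $\zeta(V)$ have diameter at most $1/n$,
- $\overline V\subset V'$ and $Q\subset Q'$ for some $(V',Q')\in\mathcal V_{n-1}$.

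Let $\mathcal V_n$ be a maximal family of such pairs with pairwise disjoint second members, and let $O_n$ be the union of these second members.

We show by induction that $O_n$ is dense in $Q_0$. Otherwise there are $(V',Q')\in\mathcal V_{n-1}$ and a nonempty open $W\subset Q'$ disjoint from $O_n$. The open set $V'\cap\zeta^{-1}(W)$ is nonempty. Choose a ball $V$ with closure inside it, so small that the diameter conditions hold. The interior of $\overline{\zeta(V)}$ is nonempty and meets $\zeta(V)\subset W$. Its intersection $Q$ with $W$ gives a pair $(V,Q)$ which contradicts the maximality of $\mathcal V_n$.

Now let $z\in\bigcap_nO_n$, and let $(V_n,Q_n)\in\mathcal V_n$ be the pair with $z\in Q_n$. By disjointness these pairs are nested, so the sets $V_n$ have a common point $x$. Both $z$ and $\zeta(x)$ lie in $\overline{\zeta(V_n)}$ for all $n$, and hence $z=\zeta(x)$. □

We will also use two classical facts (see Chapters 15 and 16 of [14]). The Kuratowski–Ulam theorem implies that if $E\times(0,\infty)$ is meager in $Y\times(0,\infty)$, then $E$ is meager in $Y$. The Banach category theorem implies that a set $M$ is meager if every nonempty open set contains a nonempty open set in which $M$ is meager.

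We come to our main result.

**Theorem 3.4.** *Assume that $X$ satisfies* B). *Then the following statements are equivalent.*

i) *$X$ is weak Asplund.*

ii) *Every equivalent norm on $X$ is Gâteaux differentiable on a residual set.*

iii) *$S_f$ is generically single-valued for every $f$ satisfying* A1), A2) *and* A3).

iv) *Every monotone operator $T:X\to\mathcal P(X^*)$ is generically single-valued.*

v) *For every $C\subset X^*$ and every monotone $F:C\times C\to\mathbb R$, the set of $b\in X$ for which $\mathrm{EP}(F_b,C)$ has more than one solution is meager.*

vi) *$X$ has $\mathrm S(\operatorname{dens}X)$.*

**Proof.** By Proposition 3.2, *vi*) implies *iv*).

Item *iv*) clearly implies *i*), and it implies *iii*) by Proposition 3.1. It also implies *v*). Indeed, if $p$ solves $\mathrm{EP}(F_b,C)$ and $p'$ solves $\mathrm{EP}(F_{b'},C)$, then (2) gives

$$\langle p-p',b-b'\rangle\ge-F(p,p')-F(p',p)\ge0,$$

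so that the solution map is monotone.

Next, each of *i*), *iii*) and *v*) implies *ii*). Let $\rho$ be an equivalent norm. The case of *i*) is immediate. For *iii*), take $f(x,y)=\rho(y)-\rho(x)$, so that $S_f=\partial\rho$. For *v*), take $F=0$ and let $C$ be the dual unit ball of $\rho$; the solution set is then $\partial\rho(b)$.

It remains to prove that *ii*) implies *vi*). Take a system as in Proposition 2.2, fix $\gamma_0\in\Gamma$, and write $e=e_{\gamma_0}$ and $Y=\ker e^*_{\gamma_0}$. Then $X=Y\oplus\mathbb Re$, and the projection onto $Y$ preserves finite supports. Hence $Y$ satisfies B) with the remaining functionals, and $\operatorname{dens}Y=\operatorname{dens}X$. Let $\Omega$ be the open unit ball of $Y$.

We claim that every 2-Lipschitz convex $\varphi:Y\to\mathbb R$ is Gâteaux differentiable on a residual subset of $\Omega$. Put $\psi=\varphi-\varphi(0)-3$, so that $-5\le\psi\le-1$ on $\overline\Omega$. The set

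$$\{y+\alpha e:\ y\in\overline\Omega,\ \psi(y)\le\alpha\le-\psi(-y)\}$$

is the unit ball of an equivalent norm $\rho$ on $X$. The map $y\mapsto w(y)=y+\psi(y)e$ is a homeomorphism of $\Omega$ onto a relatively open part of the unit sphere of $\rho$. Therefore $(y,\tau)\mapsto\tau w(y)$ is a homeomorphism of $\Omega\times(0,\infty)$ onto an open subset of $X$.

Each $q\in\partial\varphi(y)$ yields a functional $y'+\alpha e\mapsto\langle q,y'\rangle-\alpha$ which supports the unit ball of $\rho$ at $w(y)$. Distinct subgradients yield non-proportional functionals. Thus, if $E$ is the set of points of $\Omega$ where $\varphi$ is not Gâteaux differentiable, then $\rho$ is not Gâteaux differentiable at any point of the image of $E\times(0,\infty)$. By *ii*) and the Kuratowski–Ulam theorem, $E$ is meager, and the claim holds.

Now let $Z$ be a complete metric space of weight at most $\operatorname{dens}X$, and let $\Phi$ be a minimal usco from $Z$ into $B^*$. The map $\Phi_Y(z)=\{p|_Y:p\in\Phi(z)\}$ is hyperplane minimal. Let $M$ be the set of points where it is not single-valued.

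Fix a nonempty open $U\subset Z$, and give it a compatible complete metric. Apply Theorem 2.5 in the space $Y$ to the restriction of $\Phi_Y$ to $U$, obtaining $\varphi,G,\zeta$ and $c$. By the claim, $G\cap\Omega$ contains a dense $G_\delta$ subset $H$ of $\Omega$ on which $\partial\varphi$ is single-valued. By Theorem 2.5 *ii*),

$$\zeta(H)\cap M=\emptyset. \tag{19}$$

The space $H$ is completely metrizable. For a nonempty open $V\subset\Omega$, the continuity of $\zeta$ on $G$ shows that $\zeta(H\cap V)$ is dense in $\zeta(G\cap V)$. Hence it is somewhere dense, by Theorem 2.5 *i*). By Proposition 3.3 and (19), $M$ is meager in some nonempty open subset of $U$. Since $U$ is arbitrary, $M$ is meager in $Z$.

Finally, by (4), for each $n$ the union of the open sets $W\subset Z$ with $\sigma_W(e)-\iota_W(e)\le1/n$ is dense. So $\langle\cdot,e\rangle$ is constant on $\Phi(z)$ for all $z$ in a residual set. If such a point $z$ lies outside $M$, then $\Phi(z)$ is a singleton. □

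For separable $X$, the ball $B^*$ is metrizable. Then every minimal usco into $B^*$ is single-valued on a residual set, because each nonempty open set contains one whose image has arbitrarily small diameter. So $X$ has $\mathrm S(\kappa)$ for all $\kappa$, and Proposition 3.2 applies. We obtain the following statement.

**Corollary 3.5.** *Every monotone operator on a weak Asplund space $X$ is generically single-valued in each of the following cases:*

i) *$X$ has a fundamental biorthogonal system,*

ii) *$\operatorname{dens}X=\aleph_1$ and Martin's Maximum holds.*

**Proof.** We may assume that $X$ is nonseparable. In case *i*), the functionals of the system satisfy B). In case *ii*), Todorcevic [20] proved that $X$ has a quotient with a Schauder basis of length $\omega_1$. Its coordinate functionals, composed with the quotient map, satisfy B), since the preimage of a dense set under an open map is dense. In both cases Theorem 3.4 applies. □

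## 4. Subspaces and products of weak Asplund spaces

Property $\mathrm S(\kappa)$ is easy to transfer from one space to another. The following argument is the usual one for Stegall's class (see [3]).

**Proposition 4.1.** *Property $\mathrm S(\kappa)$ passes to closed subspaces and to finite products.*

**Proof.** Let $Y$ be a closed subspace of $X$, and let $\pi$ be the restriction map from $B^*$ onto the dual ball of $Y$. If $\Psi$ is a minimal usco into the latter, then $\pi^{-1}\circ\Psi$ has nonempty values and a closed graph, so it contains a minimal usco $\Phi$. By minimality $\pi\circ\Phi=\Psi$, and $\Psi$ is single-valued wherever $\Phi$ is.

The dual ball of a finite product embeds in the product of the dual balls. The components of a minimal usco into this product are minimal uscos, and the usco is single-valued wherever all its components are. □

**Corollary 4.2.** *Let $X$ be a weak Asplund space satisfying* B). *Let $Y$ be either a separable Banach space, or a weak Asplund space satisfying* B) *with $\operatorname{dens}Y=\operatorname{dens}X$. Then, for all $n\ge1$, every closed subspace of $X^n\times Y$ is weak Asplund, and all monotone operators on it are generically single-valued.*

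**Proof.** Both $X$ and $Y$ have $\mathrm S(\operatorname{dens}X)$, by Theorem 3.4 and the remark which follows it. Apply Propositions 4.1 and 3.2. □

In particular, for such $X$ the saddle point operator $T_f=(\partial_1(-f),\partial_2f)$ of any concave-convex $f$ is generically single-valued on $X\times X$, since it is monotone.

We now drop assumption B). A topological space belongs to *Stegall's class* if every minimal usco from a Baire space into it is single-valued on a residual set. The space $(X^*,w^*)$ belongs to this class if and only if $B^*$ does (see Chapter 3 of [3]).

**Theorem 4.3.** *Let $X$ be an arbitrary Banach space.*

i) *If $\kappa\ge\operatorname{dens}X$ is uncountable, then $X\times\ell_2(\kappa)$ is weak Asplund if and only if $X$ has $\mathrm S(\kappa)$. In this case all monotone operators on $X$ are generically single-valued.*

ii) *$(X^*,w^*)$ belongs to Stegall's class if and only if $X\times\mathcal H$ is weak Asplund for every Hilbert space $\mathcal H$.*

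**Proof.** *i*) The space $X\times\ell_2(\kappa)$ has density $\kappa$, and it satisfies B) with the coordinate functionals of the second factor. If it is weak Asplund, it has $\mathrm S(\kappa)$ by Theorem 3.4, and so does $X$ by Proposition 4.1.

Conversely, $\ell_2(\kappa)$ is weak Asplund and satisfies B), so it has $\mathrm S(\kappa)$. If $X$ has $\mathrm S(\kappa)$ too, then the product is weak Asplund by Propositions 4.1 and 3.2. The last assertion also follows from Proposition 3.2.

*ii*) Suppose that $B^*$ is in Stegall's class. Given $\mathcal H$, take an uncountable $\kappa\ge\operatorname{dens}(X\times\mathcal H)$. Then $X$ has $\mathrm S(\kappa)$, and so does $\mathcal H$, which embeds in $\ell_2(\kappa)$. By Propositions 4.1 and 3.2, $X\times\mathcal H$ is weak Asplund.

Conversely, suppose that all these products are weak Asplund. By *i*), $X$ has $\mathrm S(\kappa)$ for every $\kappa$. Let $\Phi$ be a minimal usco from a Baire space $E$ into $B^*$. We use a construction in the spirit of Krom [11].

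Let $Z$ be the set of all nonincreasing sequences $z=(U_n)$ of nonempty open subsets of $E$. It is a closed subset of a countable power of a discrete space, and hence it is completely metrizable. The cylinders $[U_0,\dots,U_n]$ form a base. Define

$$\Psi(z)=\bigcap_n\overline{\Phi(U_n)}^{\,w^*}.$$

If an open set $O$ contains $\Psi(z)$, then by compactness it contains the closure of some $\Phi(U_n)$, and hence the image of $[U_0,\dots,U_n]$. So $\Psi$ is a usco.

If an open set $O$ meets $\Psi([U_0,\dots,U_n])$, choose an open $O'$ which meets $\Phi(U_n)$ and satisfies $\overline{O'}\subset O$. By minimality of $\Phi$, there is a nonempty open $U_{n+1}\subset U_n$ with $\Phi(U_{n+1})\subset O'$. Then $\Psi([U_0,\dots,U_{n+1}])\subset O$. So $\Psi$ is minimal, and therefore it is single-valued on the intersection of a sequence of dense open sets $Z_j\subset Z$.

We use the Banach–Mazur theorem (Theorem 8.33 in [9]). Two players alternately choose nonempty open subsets of $E$, each contained in the previous one. The theorem states that a set is residual if the second player has a strategy which forces the intersection of the moves to lie inside it.

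Let the second player keep a finite nonincreasing sequence of open sets, initially empty. In round $j$ she appends her opponent's move to it, extends it further so that its cylinder lies in $Z_j$, and plays its last term. A complete play produces a sequence $z=(U_n)\in\bigcap_jZ_j$. Every point $\xi$ common to all the moves lies in every $U_n$, so $\Phi(\xi)$ is contained in the singleton $\Psi(z)$. Hence $\Phi$ is single-valued on a residual set. □

Kalenda [8] proved, under assumptions equiconsistent with the existence of a measurable cardinal, that there is a weak Asplund space whose dual with the weak\* topology is not in Stegall's class. Applying Theorem 4.3 *ii*) to his space, we get our last result.

**Corollary 4.4.** *If the existence of a measurable cardinal is consistent with ZFC, then so is the existence of a weak Asplund space $X$ and a Hilbert space $\mathcal H$ such that $X\times\mathcal H$ is not weak Asplund.*

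We have not settled the question of Section 1 for spaces which fail B). Such spaces exist: under the Continuum Hypothesis, Kunen's nonseparable space has no uncountable biorthogonal system (see [4], and [18] for a related example), so it fails B) by Proposition 2.2. By Theorem 4.3 *i*), any weak Asplund space $X$ carrying a monotone operator which is not generically single-valued would also have a product $X\times\ell_2(\operatorname{dens}X)$ which is not weak Asplund. We do not know whether such a space can exist.
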